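# Delay-Induced Limits on Connectivity in Wide Area Control of Power Networks with Non-Commuting Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay limits how strongly the communication layer of a wide-area controller can be connected. Somarakis, Liu and Motee derived such limits for gains proportional to the grid Laplacian. We determine how far they extend, for linearized swing dynamics with $n$ identical generators, symmetric gains and one uniform delay $\tau$. For arbitrary phase and frequency consensus graphs, stability forces the effective resistance of the frequency graph to be at least of order $n\tau$. The constant depends only on the damping–delay product, and the order is sharp. If the phase gain is indefinite, a linear limit survives whenever the sensors are noisy and the risk of phase incoherence is finite. Without either hypothesis the limit fails: on sufficiently stiff grids with perfect sensors, we construct stable networks with zero risk and effective resistance $O(n^{8/9}\tau)$.

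## I. Introduction

Wide-Area-Control (WAC) damps the oscillations of a power network with remote, and therefore delayed, measurements of phase and frequency. Stronger communication links are desirable, but delay restricts their strength. In first-order consensus, every Laplacian eigenvalue must stay below $\pi/(2\tau)$ [2]. Related limits and trade-offs are known for rendezvous and platooning [3]–[5] and for communication architectures [6].

Somarakis, Liu and Motee [1] developed this theory for synchronous power networks. They calculate the value-at-risk of phase incoherence when the grid Laplacian $L$, the phase gain $M$ and the frequency gain $K$ commute. For gains proportional to $L$, they bound the effective resistances $\Xi_K$ and $\Xi_M$ from below [1, Eq. (11)]. Their discussion anticipates that such limits survive without commutativity.

The limits in [1]–[6] rest on a decomposition into scalar modes, which is also the classical setting for delayed structural control [7]. Recent work studies the critical delay of non-commuting first-order networks [8], and pole placement in delayed conservative systems [9]. We know of no bound for non-commuting second-order gains that is uniform in the size and stiffness of the grid. The question is practical, since a communication graph chosen independently of the grid will rarely commute with it.

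We prove three results for the linearized model with a uniform delay and symmetric gains.

1. If $M\succeq0$, then $\Xi_K\ge c\,n\tau$, with no relation assumed among $L,M,K$ (Theorem 1). An order-sharp bound also holds for $\Xi_M$.
2. For every symmetric $M$, exceeding this limit produces phase variance through the sensor noise. Finite risk then restores a linear limit (Theorem 2).
3. With indefinite $M$, perfect sensors and a stiff grid, $\Xi_K=O(n^{8/9}\tau)$ is compatible with stability and zero risk (Theorem 3). Commuting gains cannot achieve this, whatever the sign of $M$.

The first proof replaces diagonalization by potential theory in the complex gain. The second adapts the Bode-integral bounds for stabilization over noisy channels [10], [11]. The third uses a determinantal representation of Helton–Vinnikov type [12], obtained by the factorization method of [13]. Its use of an internal copy of the delay recalls the Smith predictor [14].

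## II. Mathematical Notations

Graphs are undirected and have non-negative weights. The centering matrix is $P_n=I-\frac1n1_n1_n^T$. For $X\succeq0$ with $X1_n=0$ and eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, the effective resistance is $\Xi_X=\sum_{l\ge2}\lambda_l^{-1}$. We write $\|\cdot\|_F$ for the Frobenius norm, $t_+=\max\{t,0\}$, and $\langle f\rangle_r$ for the mean of $f$ on the circle $|w|=r$.

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the damping–delay product. In Sections IV and V, an upper bound on that product suffices, except in the sharpness claim.

*Potential theory:* We use Jensen's formula, the Phragmén–Lindelöf principle, and the following consequence of the Riesz decomposition and Harnack's inequality [15].

**(H)** Fix a rectangle, an interior point $s_0$, and a compact segment in its interior. The integral over the segment of any non-negative superharmonic function on the rectangle is at most a fixed multiple of its value at $s_0$.

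## III. Time-Delayed Synchronous Power Networks

With the inertia normalized to one, the closed-loop error dynamics of [1] are $\mathrm d\theta_t=\omega_t\,\mathrm dt$ and

$$\mathrm d\omega_t=-\big(L\theta_t+d\,\omega_t+M\theta_{t-\tau}+K\omega_{t-\tau}\big)\mathrm dt+\eta\,\mathrm d\xi^1_t+\eta'M\,\mathrm d\xi^2_t+\eta'K\,\mathrm d\xi^3_t. \tag{1}$$

Here $d,\tau>0$, and $\xi^1,\xi^2,\xi^3$ are independent standard Wiener processes. The parameters $\eta$ and $\eta'$ measure load volatility and sensor noise.

**Assumption 1.** $L$ and $K$ are Laplacians of connected graphs, and $M$ is real symmetric with $M1_n=0$.

Only phase differences matter, so we restrict all matrices to $1_n^\perp$. The network is *stable* if, on this subspace,

$$\det\big(s^2I+dsI+L+e^{-s\tau}(sK+M)\big)\ne0\quad\text{for }\operatorname{Re}s\ge0.$$

Let $\sigma_{ij}^2$ be the steady-state variance of $\theta^{(i)}-\theta^{(j)}$. Fix systemic set parameters $\zeta>0$, $c_0>1$ and an acceptance level $\varepsilon\in(0,1)$. Define $\nu_\varepsilon$ by $\mathbb P(|\mathcal N(0,1)|>\nu_\varepsilon)=\varepsilon$. The steady state is Gaussian, so the risk defined in [1] is

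$$\mathcal R^{(i,j)}_\varepsilon=\inf\Big\{\delta>0\ \Big|\ \nu_\varepsilon\sigma_{ij}<\zeta\,\frac{1+\delta}{c_0+\delta}\Big\},\qquad \inf\emptyset=+\infty. \tag{2}$$

*Problem Statement:* Our goal is to find how small $\Xi_K$ and $\Xi_M$ can be in a stable network when $L,M,K$ need not commute.

## IV. Internal Stability

We first record the benchmark for commuting gains.

**Proposition 1.** If $L,M,K$ commute and the network is stable, then $\|K\|\le d+11/\tau$. In particular, $\Xi_K\ge(n-1)\tau/(d\tau+11)$, whatever the sign of $M$.

Rescaling time replaces $(d,K,L,M)$ by $(\tau d,\tau K,\tau^2L,\tau^2M)$. We therefore take $\tau=1$ in the rest of this section and in all proofs.

Let $D,L,M,K$ now be any real positive semi-definite $N\times N$ matrices with $\|D\|\le d$. Define

$$Q(s,w)=s^2I+sD+L+w(sK+M),\qquad p=\det Q.$$

The characteristic function is $p(s,e^{-s})$. Let $z_1(w),\dots,z_{2N}(w)$ be the roots of $p(\cdot,w)$, and put

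$$\Psi(w)=\sum_j|\operatorname{Re}z_j(w)|.$$

This function is continuous and subharmonic, since it sums a convex function over the roots. It is also $O(|w|)$ at infinity. With $X_t=t^2I+L$, we measure the gains by

$$\phi_r(t)=\operatorname{tr}\arctan\big(rX_t^{-1/2}MX_t^{-1/2}\big),\qquad \Phi(r)=\int_0^\infty\phi_r(t)\,\mathrm dt,\qquad T=\operatorname{tr}K+\Phi(1).$$

The function $\Phi$ is increasing and concave, with $\Phi(0)=0$.

**Lemma 1.** Let $w\neq0$, $p(z,w)=0$ and $\operatorname{Im}z>0$. If $\arg w\in[0,\pi/2]$, then $\operatorname{Re}z\le0$. If $\arg w\in[\pi,3\pi/2]$, then $\operatorname{Re}z\ge-d$.

**Lemma 2.** For all $w$ and all $0<r\le1$,

$$\Psi(w)\le C(T+N)(1+|w|),\qquad \langle\Psi\rangle_r\ge crT-CN.$$

**Proposition 2.** If $p(s,e^{-s})\ne0$ for $\operatorname{Re}s>0$, then $T\le CN$.

The proof compares two decay rates. If the gains are large, stability forces the roots $z_j(e^{-s})$ to come very close to $s$. By Lemma 2, the total proximity on the line $\operatorname{Re}s=\sigma$ is at least of order $e^{-\sigma}T$, up to $O(N)$ terms. Lemma 1 confines this proximity to horizontal strips narrower than $\pi$, where it must decay faster than $e^{-\sigma}$.

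## V. Fundamental Limits and Trade-Offs

*1) Delay-Induced Limitations:* The first result covers every pair of consensus graphs.

**Theorem 1.** Suppose that Assumption 1 holds, $M\succeq0$, and the network is stable. If $\mu_2,\dots,\mu_n$ are the eigenvalues of $M$ on $1_n^\perp$, then

$$\operatorname{tr}K+\sum_{l=2}^n\frac{\mu_l}{\sqrt{\|L\|+\mu_l}}\le\frac{C(n-1)}{\tau}. \tag{3}$$

Consequently,

$$\Xi_K\ge c\,(n-1)\tau,\qquad \Xi_M\ge\frac{c\,(n-1)\tau^2}{1+\tau\sqrt{\|L\|}}. \tag{4}$$

For fixed $d\tau>0$, uniform complete graphs attain both bounds in (4) up to constants, for every $n$ and every value of $\|L\|$.

The generators need not be identical. For a diagonal inertia matrix $J$ and heterogeneous damping, multiply all coefficients by $J^{-1/2}$ on both sides. Proposition 2 then gives $\operatorname{tr}(J^{-1}K)\le Cn/\tau$ whenever $M\succeq0$ and no characteristic root has positive real part. Here $d$ is the largest damping-to-inertia ratio.

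*2) Noise-Induced Limitations:* The next result needs no sign condition on $M$. It is a counterpart of the risk–connectivity trade-off in [1, Theorem 5].

**Theorem 2.** Suppose that Assumption 1 holds and the network is stable. Then

$$\max_{i\ne j}\sigma_{ij}^2\ge\frac{8\eta'^2}{3\pi}\Big(\frac{\operatorname{tr}K}{n-1}-\frac C\tau\Big). \tag{5}$$

If $\eta'>0$ and $\mathcal R=\max_{i\ne j}\mathcal R_\varepsilon^{(i,j)}$ is finite, then

$$\frac{n-1}{\Xi_K}\le\frac C\tau+\frac{3\pi}{8}\Big(\frac{\zeta}{\eta'\nu_\varepsilon}\cdot\frac{1+\mathcal R}{c_0+\mathcal R}\Big)^2. \tag{6}$$

## VI. A Network Below the Linear Limit

**Theorem 3.** Fix $d,\tau>0$. For every sufficiently large $n$, there is a stable network satisfying Assumption 1 with

$$\operatorname{tr}K\ge c\,n^{10/9}/\tau,\qquad \Xi_K\le C\,n^{8/9}\tau.$$

Its phase gain is indefinite. Given $\eta,\zeta,c_0,\varepsilon$, and with $\eta'=0$, it can be chosen so that $\mathcal R^{(i,j)}_\varepsilon=0$ for every pair.

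Most modes in the construction receive a large frequency gain. They are attached through one port to $O(n^{8/9})$ auxiliary modes. These combine their own propagation delay with the delayed phase feedback to cancel almost all reflection at the port. The high-gain modes therefore see what is nearly an undelayed damper.

We need three lemmas. The first builds a filter in the gain variable.

**Lemma 3.** Let $\delta=d\tau/2$ and $a(w)=we^{-\delta-\delta w/2}$. For all large $\mu$ there is a trigonometric polynomial

$$a_\mu(w)=\sum_{\nu\in\mathbb Z/4,\ |\nu|\le\mu/2}c_\nu e^{i\nu w}$$

with $|a_\mu|\le e^{-\delta/8}$ on $\mathbb R$ and $|a_\mu-a|\le e^{-c\mu}$ on $|w|\le1$. In particular, $|c_\nu|\le1$.

The second approximates a band-limited delay. For large $\Omega$, set

$$\chi(x)=\frac1{\sqrt{\pi\Omega}}\int_{-\Omega}^{\Omega}e^{(x-iu)^2/\Omega}\,\mathrm du,\qquad b(x)=\frac{\Omega-x}{\Omega+x},\qquad \vartheta(x)=\frac{\Omega}{\Omega+|x|}.$$

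We have $\overline{\chi(-\bar x)}=\chi(x)$. For $x=\sigma+i\omega$, the Gaussian tail bound gives

$$|\chi(x)|\le e^{(\sigma^2-(|\omega|-\Omega)_+^2)/\Omega},\qquad |1-\chi(x)|\le e^{(\sigma^2-(\Omega-|\omega|)_+^2)/\Omega}. \tag{7}$$

**Lemma 4.** For all large $\Omega$, every integer $q\ge8\Omega$ and every $t\in[1/4,3/4]$, there is a function $R_t$ such that $(x+\Omega)^qR_t(x)$ is a polynomial of degree less than $q$ and

$$|R_t(x)-\chi(x)e^{-tx}|\le e^{-c\Omega}\vartheta(x)\quad\text{for }|\operatorname{Re}x|\le2\sqrt\Omega.$$

The constant $c$ and the threshold on $\Omega$ are absolute.

The third turns a polynomial into matrices. It is a one-port form of the representation in [12], [13]. We include the proof of this form and claim no novelty for it.

**Lemma 5.** Let $A(x,w)$ have total degree $m$, with coefficient $1$ at $x^m$. Suppose that $A\neq0$ for $\operatorname{Re}x\ge0$ and $w\in\mathbb R$. Put $A^\sharp(x,w)=(-1)^m\overline{A(-\bar x,\bar w)}$, and suppose that $A-A^\sharp$ has total degree less than $m$. Then there are Hermitian $m\times m$ matrices $H,G$ and a vector $v$ with

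$$A=\det(xI-iH+iwG+vv^*),\qquad A^\sharp=\det(xI-iH+iwG-vv^*).$$

## VII. Discussion

For consensus gains, the connectivity limit of [1] does not depend on commutativity, and no choice of graphs improves its order. For general symmetric gains, the limit can be beaten by a power of $n$. Doing so requires non-commuting gains, an indefinite phase gain and, if the risk is to stay finite, vanishing sensor noise.

Theorem 3 is an extremal example, not a proposed design. It uses a very stiff grid, and Theorem 2 shows that it amplifies sensor noise. We do not claim that the exponent $8/9$ is optimal, and we prove no matching lower bound for indefinite gains with perfect sensors. The constants $C$ are not computed. Heterogeneous delays are not covered.

## Appendix

### A. Proofs for Section IV

*1) Proposition 1:* Each mode has characteristic function $(s^2+ds+\lambda)+e^{-s}(\kappa s+\mu)$. Assume $\kappa>d$. On $s=i\omega$ with $\omega>0$, the second term dominates on a single interval, because the comparison is quadratic in $\omega^2$. This interval contains $\{|\lambda-\omega^2|<\omega\sqrt{\kappa^2-d^2}\}$, so its length is at least $\sqrt{\kappa^2-d^2}$.

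The half-line thus splits into at most three intervals. On each, the function is its dominant term times a factor in the closed right half-plane. The total increase of its argument is therefore at most $3\pi+\pi+\pi/2-\sqrt{\kappa^2-d^2}$. Stability requires this increase to equal $\pi$. Hence $\sqrt{\kappa^2-d^2}\le7\pi/2<11$. ∎

*2) Lemma 1:* A unit null vector of $Q(z,w)$ gives

$$z(z+d')+l+kwz+mw=0,\qquad d'\in[0,d],\quad l,k,m\ge0.$$

Let $\beta,\beta',\varphi$ be the arguments of $z$, $z+d'$ and $w$.

Suppose that $\varphi\in[0,\pi/2]$ and $\operatorname{Re}z>0$. The four terms have arguments $\beta+\beta'$, $0$, $\varphi+\beta$ and $\varphi$, all in $[0,\pi)$. The first term is non-zero, so the sum cannot vanish.

Suppose that $\varphi\in[\pi,3\pi/2]$ and $\operatorname{Re}z<-d$, so that $\beta,\beta'\in(\pi/2,\pi)$. Take the arguments as $\beta+\beta'$, $2\pi$, $\varphi+\beta$ and $\varphi$. Any two differ by at most $\pi$, and the first differs from each of the others by less than $\pi$. Again the sum cannot vanish. ∎

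*3) Lemma 2:* Put $t_0=2d+1$. For real $|t|\ge t_0$, we have $X_t+tD\succeq X_t/2$. We estimate $\Psi$ on the coordinate axes, with $r>0$.

*Case $w=r$.* All roots have $\operatorname{Re}z_j\le0$. For non-real roots this follows from Lemma 1 and conjugation. For real roots it follows from $Q(t,r)\succ0$ for $t>0$. Thus $\Psi(r)=\operatorname{tr}D+r\operatorname{tr}K$.

*Case $w=-r$.* Non-real roots have real part at least $-d$. For $t\ge t_0$, the matrix $Q(-t,-r)$ has positive definite derivative in $t$. The number of real roots below $-t$, with multiplicity, therefore equals the number of its negative eigenvalues. Since $Q(-t,-r)\succeq X_t/2-rM$, this number is at most $\phi_r(t)/\arctan(1/2)$. Integrating in $t$, and using $\sum_j z_j=r\operatorname{tr}K-\operatorname{tr}D$, gives

$$\Psi(-r)\le r\operatorname{tr}K+C\Phi(r)+CN.$$

*Case $w=ir$.* By Lemma 1 and conjugation, roots above the real axis have real part at most $0$, and roots below it have real part at least $-d$. Real roots lie in $[-d,0]$.

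For Hermitian $X\succ0$ and $Y$, let $\operatorname{ang}(X+iY)=\operatorname{tr}\arctan(X^{-1/2}YX^{-1/2})$. This is a continuous branch of $\arg\det$. For $t\ge t_0$,

$$\Theta(t):=\operatorname{ang}Q(t,ir)+\operatorname{ang}Q(-t,ir)=\sum_j\big[\operatorname{Arg}(t-z_j)+\operatorname{Arg}(t+z_j)\big],$$

because both sides are continuous branches that vanish at infinity. For a non-real root, the bracket integrates over $(0,\infty)$ to $-\pi\operatorname{sgn}(\operatorname{Im}z_j)\operatorname{Re}z_j$. The root locations then give

$$\int_{t_0}^\infty\Theta\,\mathrm dt=\pi\Psi(ir)+O(N).$$

Split $K=K_1+K_2$ spectrally, where $K_2$ carries the eigenvalues $\kappa_l>t/r$. By interlacing, deleting $K_2$ changes $\Theta(t)$ by at most $2\pi\operatorname{rank}K_2$. For $|u|\le1$, the matrix $X_t+irM+ut(D+irK_1)$ has an inverse of norm at most $2/t^2$. The second $u$-derivative of its log-determinant is thus at most $4(Nd^2+r^2\|K_1\|_F^2)/t^2$ in modulus. At $u=0$, its angle is $\phi_r(t)$. Hence

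$$|\Theta(t)-2\phi_r(t)|\le\frac{4Nd^2}{t^2}+2\pi\sum_l\min\Big\{1,\frac{r^2\kappa_l^2}{t^2}\Big\}.$$

Integration yields

$$\pi\Psi(ir)=2\Phi(r)+O(N+r\operatorname{tr}K). \tag{8}$$

Conjugation gives the same estimate at $-ir$.

By concavity, $\Phi(r)\le(1+r)\Phi(1)$. So $\Psi\le C(T+N)(1+|\operatorname{Re}w|+|\operatorname{Im}w|)$ on the axes. The right side is harmonic in each quadrant, and Phragmén–Lindelöf extends the bound to the plane.

For the lower bound, $\Psi$ is non-negative and subharmonic. Hence $\Psi(r/2)$ and $\Psi(ir/2)$ are at most $3\langle\Psi\rangle_r$. The first controls $r\operatorname{tr}K$. By (8), the second then controls $\Phi(r/2)\ge r\Phi(1)/2$, up to $O(N)$. ∎

*4) Proposition 2:* Let $\ell(z)=(\log(1/|z|))_+$ and $E(z)=(1+|\operatorname{Re}z|)/(1+|z|^2)$. The sum $\sum_{k\in\mathbb Z}E(z+2\pi ik)$ is bounded uniformly in $z$. For real $h'$, Taylor expansion at infinity and inspection of the singularities give

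$$\int_0^1\log|1-t/z|\,\mathrm dt=\ell(z)+O(E(z)),\qquad \log\Big|\frac z{z-h'}\Big|=\ell(z-h')-\ell(z)+O_{h'}(E(z)), \tag{9}$$

$$\log|1-e^{-z}|=(-\operatorname{Re}z)_+-\sum_{k\in\mathbb Z}\ell(z+2\pi ik)+O(1). \tag{10}$$

Write $w=e^{-s}$ and $s_k=s+2\pi ik$. Define

$$\Pi(s)=\sum_{k\ge0}\sum_j\ell(s_k-z_j(w)),\qquad I(\sigma)=\int_0^{2\pi}\Pi(\sigma+i\theta)\,\mathrm d\theta.$$

*Step 1: The size of $I$.* The function

$$\Delta(w)=\prod_j\big(1-we^{z_j(w)}\big)$$

is entire, and $\Delta(0)=1$. A zero in $|w|<1$ would give a characteristic root with positive real part. Hence $\langle\log|\Delta|\rangle_r=0$ for $r<1$.

By conjugation symmetry, extending the sum in $\Pi$ to all $k\in\mathbb Z$ doubles $I$. Apply (10) with $z=s-z_j$, and use $\langle\sum_j\operatorname{Re}z_j\rangle_r=-\operatorname{tr}D$. For $\sigma>0$, we obtain

$$I(\sigma)=\pi\Big\langle\sum_j(\operatorname{Re}z_j-\sigma)_+\Big\rangle_{e^{-\sigma}}+O(N)=\frac\pi2\langle\Psi\rangle_{e^{-\sigma}}+O(N(1+\sigma)). \tag{11}$$

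*Step 2: Four horizontal lines.* Fix $h\ge3$. We claim that

$$\int_1^{2h}\Pi(\sigma+i\theta)\,\mathrm d\sigma\le C_hN\qquad\text{for }\theta\in\{0,\ 3\pi/4,\ 3\pi/2,\ 2\pi\}. \tag{12}$$

For $\theta=0,2\pi$, we have $w>0$, and all roots have non-positive real part. For $\theta=3\pi/2$, we have $\arg w=\pi/2$, and Lemma 1 applies to every root within distance one of some $s_k$. In these three cases the integrand vanishes.

For the remaining line, set $h'=2h+d+2$ and consider

$$W(s)=\sum_{k\ge0}\log\Big|\frac{p(s_k,w)}{p(s_k-h',w)}\Big|$$

on the rectangle $-d-3<\operatorname{Re}s<2h+1$, $\pi/2<\operatorname{Im}s<\pi$. Here $\arg w\in(\pi,3\pi/2)$. By Lemma 1, every root is at distance at least one from every $s_k-h'$. Thus $W$ is subharmonic, and (9) gives $W=-\Pi+O_h(N)$.

Lemma 1 also gives $\Pi(s_0)=0$ at $s_0=-d-2+3\pi i/4$. So $C_hN-W$ is non-negative, superharmonic, and $O_h(N)$ at $s_0$. Property (H) proves (12).

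*Step 3: Decay between the lines.* The series

$$U(s)=\sum_{k\ge0}\int_0^1\log\Big|\frac{p(s_k-t,w)}{p(s_k,w)}\Big|\,\mathrm dt$$

converges locally uniformly in $\operatorname{Re}s>0$. Its denominators do not vanish there, so $U$ is continuous and subharmonic. By (9), $U=\Pi+O(N)$.

The lines in (12) cut $[1,2h]\times[0,2\pi]$ into three rectangles of height at most $3\pi/4$. In each, $U\le u_1+u_2$. Here $u_1$ is harmonic with boundary data $U_+$ on the vertical sides and zero elsewhere, and $u_2$ is defined likewise for the horizontal sides.

On $h\le\sigma\le h+1$, separation of variables bounds $u_1$ by $Ce^{-4h/3}$ times the integral of its data. The area integral of $u_2$ is at most $C$ times the integral of its data. This follows from Green's identity, since the torsion function of the rectangle has normal derivative at most half the height. With (12), we conclude that

$$\int_h^{h+1}I(\sigma)\,\mathrm d\sigma\le Ce^{-4h/3}\big(I(1)+I(2h)\big)+C_hN.$$

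Equation (11) and Lemma 2 now give

$$ce^{-h}T\le Ce^{-4h/3}T+C_hN,$$

where $c$ and $C$ do not depend on $h$. A sufficiently large fixed $h$ proves the result. ∎

### B. Proofs for Section V

*1) Theorem 1:* Apply Proposition 2 with $N=n-1$ and $D=dI$. The ordered eigenvalues of $X_t^{-1/2}MX_t^{-1/2}$ are at least $\mu_l/(t^2+\|L\|)$. Integrate the $l$'th term only over $t\le\sqrt{\|L\|+\mu_l}$. This gives

$$\Phi(1)\ge\frac14\sum_l\frac{\mu_l}{\sqrt{\|L\|+\mu_l}},$$

and (3) follows. Cauchy–Schwarz gives $\Xi_K\ge N^2/\operatorname{tr}K$. By (3), at least half of the $\mu_l$ are at most $C(1+\sqrt{\|L\|})$, which gives the bound on $\Xi_M$.

For sharpness, take $L=\lambda P_n$, $K=(d/3)P_n$ and $M=\mu P_n$. With $f(s)=s^2+ds+\lambda+\mu$, each mode has characteristic function

$$f(s)+(d/3)se^{-s}-\mu(1-e^{-s}).$$

On $\operatorname{Re}s\ge0$, we have $f\neq0$ and $|f|\ge d|s|$. For $\lambda\ge1$ we also have $|f|\ge c\sqrt\lambda$, since $|f|\ge\lambda/2$ whenever $|s|$ is below a small multiple of $\sqrt\lambda$. Moreover, $|1-e^{-s}|\le\min\{|s|,2\}$. Take $\mu$ to be a small multiple of $1+\sqrt\lambda$. Both perturbations are then at most $|f|/3$ in modulus, so the network is stable. ∎

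*2) Theorem 2:* Define $Q,p,z_j,\Delta$ as before, with $D=dI$ and the given symmetric $M$. Let $p_0,z_j^0,\Delta_0$ be the same objects with $M$ replaced by zero. The function

$$\Gamma(s)=e^{-s}Q(s,e^{-s})^{-1}M$$

is holomorphic and $O(|s|^{-2})$ in the closed right half-plane. Hence $\int_{\mathbb R}\operatorname{tr}\Gamma(i\omega)\,\mathrm d\omega=0$. Also, $\det(I-\Gamma)=p_0/p$ and

$$\log|\det(I-\Gamma)|\le-\operatorname{Re}\operatorname{tr}\Gamma+\tfrac12\|\Gamma\|_F^2.$$

Since $\sum_jz_j=\sum_jz^0_j$, the product formula for $\sinh$ gives $\prod_{k\in\mathbb Z}|p_0(s_k,w)/p(s_k,w)|=|\Delta_0(w)/\Delta(w)|$. Stability gives $\langle\log|\Delta|\rangle_1=0$. The covariance $\Sigma$ of $P_n\theta$ therefore satisfies

$$\operatorname{tr}\Sigma\ge\frac{\eta'^2}{2\pi}\int_{\mathbb R}\|\Gamma(i\omega)\|_F^2\,\mathrm d\omega\ge2\eta'^2\langle\log|\Delta_0|\rangle_1. \tag{13}$$

By subharmonicity, the last mean is at least the area average over the unit disc.

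Each non-zero root $z=z_j^0(w)$ satisfies $z+d+l/z+kw=0$ with $l,k\ge0$. Thus $\operatorname{Re}z\le0$ if $\operatorname{Re}w\ge0$, and $\operatorname{Re}z\ge-d$ if $\operatorname{Re}w\le0$. On the right half-disc, it follows that $\log|\Delta_0|\ge2N\log(1-|w|)$, whose area integral is $O(N)$.

On the left half-plane, write

$$\log|\Delta_0|=-Nd-\operatorname{Re}w\,\operatorname{tr}K+u(w),\qquad u(w)=\sum_j\log|e^{-z_j^0}-w|.$$

The function $u$ is subharmonic, and $|e^{-z_j^0}|\le e^d$. Hence

$$g(w)=2N\log\big(\sqrt2\,|w-e^d|\big)-u(w)$$

is non-negative and superharmonic, with $g(-2e^d)\le CN$.

Map the half-plane onto the unit disc, sending $-2e^d$ to $0$. The Jacobian is bounded below on the left half-disc. The super-mean inequality therefore bounds the area integral of $g$ over that half-disc by $CN$. Since $u\ge-g$, we get

$$\langle\log|\Delta_0|\rangle_1\ge\frac2{3\pi}\operatorname{tr}K-CN.$$

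Combining this with (13) and $\sum_{i<j}\sigma_{ij}^2=n\operatorname{tr}\Sigma$ proves (5). Inequality (6) follows from (2) and $\Xi_K\ge N^2/\operatorname{tr}K$. ∎

### C. Proofs for Section VI

*1) Lemma 3:* On the unit disc, $|a|\le e^{-\delta/2}$. Choose $r_1\in(1,2)$ such that $|a|\le e^{-\delta/4}$ on $|w|\le r_1$. Put $v=\sin(w/4)$, so that $|v|\le\sinh(1/2)<1$ for $|w|\le2$.

The function $a(4\arcsin v)$ is bounded and holomorphic in $|v|<1$. Its Taylor polynomial $f_k$ of degree $k$ approximates $a(w)$ within $Ce^{-ck}$ for $|w|\le2$. It also satisfies $|f_k|\le C(k+1)$ on $[-1,1]$.

Let $\mathcal D$ be the image of $|w|\le1$ in the $v$-plane. The set $\mathcal D\cup[-1,1]$ has connected complement. Mergelyan's theorem, followed by symmetrization, gives a fixed real polynomial $g$ such that

- $0\le g\le1$ on $[-1,1]$;
- $|g-1|\le1/8$ on $\mathcal D$;
- $g\le1/8$ for real $v$ with $\sin(r_1/4)\le|v|\le1$.

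We amplify $g$ with the standard majority polynomial

$$B_k(y)=\sum_{j>k}\binom{2k+1}jy^j(1-y)^{2k+1-j}.$$

It maps $[0,1]$ into itself and satisfies $B_k(1-y)=1-B_k(y)$. For complex $|y|\le1/8$, we have $|B_k(y)|\le(9/16)^k$.

The polynomial $f_k(v)B_k(g(v))$ has degree $O(k)$. It is within $Ce^{-ck}$ of $a$ on the unit disc, and is at most $e^{-\delta/4}+o(1)$ in modulus for real $w$. Take $k$ to be a small multiple of $\mu$. ∎

*2) Lemma 4:* Represent $f(x)=\chi(x)e^{-tx}$ by Cauchy's integral over the lines $\operatorname{Re}\xi=\pm\Omega/8$. By (7), on the right and left lines respectively,

$$|f(\xi)|\le e^{-\Omega/64}e^{-(|\operatorname{Im}\xi|-\Omega)_+^2/\Omega},\qquad |f(\xi)|\le e^{\Omega/8}e^{-(|\operatorname{Im}\xi|-\Omega)_+^2/\Omega}.$$

For $x$ in the stated strip, $|\xi-x|^{-1}\le C(\Omega+|\xi|)\Omega^{-2}\vartheta(x)$. The integral is therefore $O(e^{-c\Omega}\vartheta(x))$ outside the segment $\mathcal S$ of the left line with $|\operatorname{Im}\xi|\le2\Omega$. Set

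$$R_t(x)=\frac1{2\pi i}\int_{\mathcal S}f(\xi)\,\frac{1-(b(x)/b(\xi))^q}{\xi-x}\,\mathrm d\xi.$$

The kernel is a polynomial in $x$ of degree less than $q$, divided by $(x+\Omega)^q$. We have $|b(\xi)|\ge1.05$ on $\mathcal S$ and $|b(x)|=1+o(1)$ on the strip. The inserted term thus contributes at most $Ce^{\Omega/8}(1.04)^{-q}\vartheta(x)$. This is exponentially small because $q\ge8\Omega$. ∎

*3) Lemma 5:* Write $i^{-m}A(i\lambda,w)=f-ig$ with real polynomials $f,g$. Then $i^{-m}A^\sharp(i\lambda,w)=f+ig$, and $g$ has total degree less than $m$. For real $w$, the Hermite–Biehler theorem shows that $g/f$ has $m$ distinct real poles in $\lambda$, all with positive residues.

Expand $g/f=\sum_{k\ge0}h_k(w)\lambda^{-k-1}$. The polynomial Hankel matrix $\mathcal H(w)=[h_{j+k}(w)]_{j,k=0}^{m-1}$ is then positive definite on $\mathbb R$. The companion matrix $\mathcal C(w)$, which represents multiplication by $\lambda$ modulo $f$, satisfies $\mathcal H\mathcal C=\mathcal C^T\mathcal H$.

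We use the matrix spectral factorization theorem [16]. It states that a matrix polynomial that is positive definite on $\mathbb R$ equals $R(w)^*R(w)$ there, for a square matrix polynomial $R$ invertible on $\operatorname{Im}w\ge0$. Apply it to $\mathcal H$.

The rational matrix $S=R\mathcal CR^{-1}$ is Hermitian on $\mathbb R$ and has no pole in $\operatorname{Im}w\ge0$. By reflection it has no finite poles. On $\mathbb R$, its norm is the largest modulus of a root of $f$, which is $O(1+|w|)$. Hence $S=H-wG$ with $H,G$ Hermitian.

The polynomial vector $v=Re_1$ has constant squared norm $h_0$ on $\mathbb R$, so it is constant. Finally, $f=\det(\lambda I-S)$ and $g/f=v^*(\lambda I-S)^{-1}v$. The rank-one determinant formula completes the proof. ∎

*4) Theorem 3:* Let $\delta=d/2$ and $\gamma=\min\{1,\sqrt\delta/4\}$. For constants $\Lambda\ge8$ and $\gamma_1\in(0,1]$ to be chosen below, set

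$$\Omega=n^{8/9},\qquad\mu=\gamma\sqrt\Omega,\qquad\alpha=\Omega^{3/4},\qquad q=\lceil\Lambda\Omega\rceil,$$

$$m=\lfloor(n-1)/2\rfloor-2q,\qquad\kappa=\gamma_1\Omega^{5/4}/m.$$

Thus $m$ has order $n$, and $\kappa$ has order $n^{1/9}$. All statements below hold for large $n$.

*Step 1: The auxiliary modes.* Put $x_1=x+i\mu w$, $x_2=x-i\mu w$ and

$$F(x,w)=\sum_\nu c_\nu\,R_{\frac12-\frac\nu{2\mu}}(x_1)\,R_{\frac12+\frac\nu{2\mu}}(x_2).$$

The sum has $O(\mu)$ terms. By (7), $|\chi(x)e^{-tx}|\le Ce^{2\mu}\vartheta(x)$ on $|\operatorname{Re}x|\le2\mu$. Lemma 4 therefore gives

$$\big|F(x,w)-\chi(x_1)\chi(x_2)e^{-x}a_\mu(w)\big|\le e^{-c\Omega}\vartheta(x_1)\vartheta(x_2) \tag{14}$$

whenever $|\operatorname{Re}x_1|,|\operatorname{Re}x_2|\le2\mu$.

For real $w$ and imaginary $x$, it follows that $|F|\le e^{-\delta/8}+o(1)<1$. The maximum principle extends this to $\operatorname{Re}x\ge0$. Hence

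$$A(x,w)=\big((x+\Omega)^2+\mu^2w^2\big)^q\,\big(1-F(x,w)\big)$$

is a polynomial satisfying Lemma 5. Let $H_a,G_a,v$ represent it. Its highest homogeneous part is $(x^2+\mu^2w^2)^q$, so $G_a$ has eigenvalues $\pm\mu$. With $F^\sharp(x,w)=\overline{F(-\bar x,\bar w)}$,

$$\frac{A^\sharp}A=\big(b(x_1)b(x_2)\big)^q\,\frac{1-F^\sharp}{1-F}. \tag{15}$$

*Step 2: The interconnection.* Apply Lemma 5 also to $(y+\alpha)^m$. This gives a matrix $H_b$ and a vector $u$; the corresponding $G$ is Hermitian and nilpotent, hence zero. Define

$$H=\begin{bmatrix}H_a&vu^*\\uv^*&H_b\end{bmatrix},\qquad G=G_a\oplus0,\qquad K_0=\tfrac\delta2I_{2q}\oplus\kappa I_m,$$

$$Z(s)=(s+\delta)I-iH+e^{-s}(K_0+iG).$$

From now on let $w=e^{-s}$, $x=s+\delta+\delta w/2$ and $y=s+\delta+\kappa w$. A Schur complement gives

$$2\det Z(s)=A(x,w)(y+\alpha)^m+A^\sharp(x,w)(y-\alpha)^m. \tag{16}$$

We claim that $Z(s)$ is invertible for $\operatorname{Re}s\ge0$. If $\operatorname{Re}s\ge\log\Omega$, its Hermitian part is positive definite, since $\kappa+\mu\le\Omega$. For $0\le\operatorname{Re}s\le\log\Omega$, we show that the first term of (16) strictly dominates.

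*Step 3: Three estimates.* Put $\omega=\operatorname{Im}x$ and $\varrho=\Omega^2/(\Omega^2+\omega^2)$. In the range under study,

$$e^{-x}=a(w),\qquad |e^x|\le C\Omega,\qquad \operatorname{Re}x\ge\delta/2,\qquad |\operatorname{Re}x_1|,|\operatorname{Re}x_2|\le2\mu.$$

*(i) The cancellation.* Apply (14) at $(x,w)$ and at $(-\bar x,\bar w)$, and use Lemma 3:

$$F=\chi(x_1)\chi(x_2)\,a(w)a_\mu(w)+O(e^{-c\Omega}\varrho),$$

$$F^\sharp=\chi(x_1)\chi(x_2)\big(1+O(\Omega e^{-c\mu})\big)+O(e^{-c\Omega}\varrho).$$

By (7), $|\chi(x_1)\chi(x_2)|\le e^{8\gamma^2}\le e^{\delta/2}$. Since $|a|\le e^{-\delta/2}$, we get $|F|\le e^{-\delta/4}$, so $A\ne0$. Estimate (7) also gives $|F|,|F^\sharp|\le C\varrho$. It further gives $\chi(x_1)\chi(x_2)=1+O(e^{-c\Omega})$ for $|\omega|\le\Omega/2$. Hence

$$\log\Big|\frac{1-F^\sharp}{1-F}\Big|\le\begin{cases}-c_1\sqrt\Omega&\text{if }|\omega|\le\Omega/2,\\ C_1\varrho&\text{if }|\omega|>\Omega/2,\end{cases} \tag{17}$$

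where $c_1,C_1>0$ do not depend on $\Lambda$ or $\gamma_1$.

*(ii) The auxiliary attenuation.* We have

$$2\log|b(x)|=\log\Big(1-\frac{4\Omega\operatorname{Re}x}{|\Omega+x|^2}\Big)\le-\frac{\delta\Omega}{\Omega^2+\omega^2}.$$

Within distance $\mu$ of $x$, we have $|(\log b)''|\le8/(\Omega^2+\omega^2)$. The points $x_1,x_2$ are symmetric about $x$, and $8\mu^2\le\delta\Omega/2$. Therefore

$$q\log|b(x_1)b(x_2)|\le-\tfrac12\Lambda\delta\varrho. \tag{18}$$

*(iii) The amplification by the high-gain modes.* We have $\operatorname{Re}y\ge-\kappa$, $|y-x|\le\kappa$ and $\alpha\ge2\kappa$. Thus $|y+\alpha|^2\ge(\alpha^2+\omega^2)/4$, and

$$m\log\Big|\frac{y-\alpha}{y+\alpha}\Big|\le\frac{8m\alpha\kappa}{\alpha^2+\omega^2}=\frac{8\gamma_1\Omega^2}{\alpha^2+\omega^2}. \tag{19}$$

This is at most $8\gamma_1\sqrt\Omega$ everywhere, and at most $40\varrho$ for $|\omega|>\Omega/2$.

Choose $\gamma_1<c_1/8$ and $\Lambda>2(C_1+40)/\delta$. The left sides of (17)–(19) then have negative sum in both frequency ranges. By (15) and (16), the claim follows.

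*Step 4: The power network.* Replace each Hermitian matrix $Y=Y_1+iY_2$ among $H,G,K_0$ by the real symmetric matrix

$$\begin{bmatrix}Y_1&-Y_2\\Y_2&Y_1\end{bmatrix}.$$

One unitary change of basis turns each of these into $Y\oplus Y^T$, so $\det Z$ is squared. If $n-1$ is odd, append a scalar block with $H=G=0$ and $K_0=\delta/2$, which is stable. The matrices now have size $n-1$. For $\omega_0\in2\pi\mathbb N$, set

$$L=\omega_0^2I+2\omega_0H,\qquad K=2K_0,\qquad M=-2\omega_0G.$$

Direct expansion gives

$$Q(s+i\omega_0,e^{-s})=2i\omega_0Z(s)+(s^2+ds)I+2se^{-s}K_0.$$

Keep $n$ fixed and let $\omega_0\to\infty$; constants in this paragraph may depend on $n$. Consider $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge-\omega_0$. The matrix above equals $s(s+2i\omega_0)I+O(|s|+\omega_0)$, and $|s+2i\omega_0|\ge\max\{|s|,\omega_0\}$. So the leading term dominates outside a fixed disc. Inside that disc, $2i\omega_0Z(s)$ dominates by compactness. Consequently,

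$$\|Q(s+i\omega_0,e^{-s})^{-1}\|\le\frac{C}{\omega_0(1+|s|)}.$$

Together with conjugation symmetry, this proves stability. For $\eta'=0$, Parseval's theorem gives $\sigma_{ij}^2=O(\eta^2/\omega_0^2)$. By (2), every risk is zero for large $\omega_0$.

It remains to realize the matrices on graphs. Order the eigenvalues of $K$ as $k_1\ge\dots\ge k_{n-1}>k_n:=0$. Identify $\mathbb R^{n-1}$ with $1_n^\perp$ by sending the $j$'th eigenvector to the Helmert unit vector proportional to $(1_j^T,-j,0,\dots,0)^T$. Then

$$K=\sum_{j=1}^{n-1}(k_j-k_{j+1})\,(P_{j+1}\oplus0).$$

This is a non-negative combination of Laplacians that includes the complete graph with positive weight. The off-diagonal entries of $L$ are $-\omega_0^2/n+O(\omega_0)<0$. So $L$ and $K$ are Laplacians of connected graphs. The matrix $M$ is symmetric and indefinite, with $M1_n=0$. Finally,

$$\operatorname{tr}K\ge4m\kappa=4\gamma_1n^{10/9},\qquad \Xi_K\le\frac{4q+1}{\delta}+\frac m\kappa=O(n^{8/9}).\qquad∎$$
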